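# The Optimal Deterministic Competitive Ratio for Preemptive FIFO Buffer Management with Large Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal deterministic competitive ratio of the preemptive FIFO buffer management problem in the limit of large buffers. Packets of arbitrary positive value arrive online at a buffer of capacity $B$, leave in arrival order, and may be discarded at any time. Let $c^*=1.41964\ldots$ be the real root of $4c(c-1)^2=1$. We give a deterministic algorithm that is strictly $(c^*+O(1/\sqrt B))$-competitive and uses no predictions. As $B\to\infty$, this matches the lower bound of Kesselman, Mansour and van Stee (2005). The best published upper bound was $\sqrt3$, due to Englert and Westermann (2009).

The algorithm rounds a *fractional plan* that secures a $1/c^*$ fraction of every gain of an idealized priority queue. As a consequence, we determine the optimal asymptotic robustness of deterministic $1$-consistent learning-augmented algorithms for bounded packet values: it tends to $c^*$ as the buffer and the permitted range of values grow.

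## 1 Introduction

A Quality of Service switch assigns a value to each packet and must decide which packets to lose when traffic exceeds its capacity. If packets could be reordered, it would simply send the most valuable packet and evict the least valuable one. FIFO order creates a dilemma. Sending a cheap packet delays the valuable ones behind it, and a later burst may push them out. Dropping it is wasteful if no burst comes.

We study this dilemma in its standard form, the *preemptive FIFO buffer management problem*. For large buffers, the published bounds on its deterministic competitive ratio are $1.419$ [10] and $\sqrt3$ [6]. Hsieh and Liang [8] recently introduced predictions into the problem. Their robustness target of $\sqrt3$ is inherited from the classical algorithm on which they fall back, and they ask how robust a $1$-consistent algorithm can be. For asymptotic robustness, the answer is governed by the classical ratio. We close the classical gap for large buffers.

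### 1.1 Our Results

- We design a deterministic online algorithm (Algorithm 2) that is strictly $(c^*+O(1/\sqrt B))$-competitive for arbitrary positive packet values (Theorem 7). The constant $c^*$ equals the lower bound of [10], which we reprove in the form we need (Proposition 8). Hence the optimal deterministic ratio converges to $c^*$ as $B\to\infty$.

- The main ingredient is a fractional plan (Algorithm 1) that loses only the factor $c^*$ (Lemma 6). It stores the surplus part of a valuable packet in place of cheap packets that may later obstruct it.

- We obtain a deterministic $1$-consistent algorithm that is asymptotically $(c^*+O(1/\sqrt B))$-robust whenever packet values are bounded. For large buffers and value ranges, no smaller constant is possible deterministically, even without a consistency requirement (Corollary 9).

### 1.2 Related Work

**The FIFO Buffer Management Problem.** The greedy algorithm is $2$-competitive [9]. The subsequent improvements in Table 1 all analyze variants of Preemptive Greedy, in which an arriving packet preempts a sufficiently cheaper one. Preemptive Greedy cannot beat $1+1/\sqrt2\approx1.707$ [6], and neither can any deterministic comparison-based algorithm [1]. Andelman [2] gave a randomized $1.75$-competitive algorithm. Goldwasser [7] surveys the area.

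**Table 1.** Deterministic bounds for general packet values as $B\to\infty$.

| Reference | Upper bound | Lower bound |
|---|---|---|
| Kesselman et al. [9] | $2$ | $1.281$ |
| Andelman, Mansour and Zhu [3] | – | $\sqrt2$ |
| Kesselman, Mansour and van Stee [10] | $1.983$ | $1.419\ldots$ |
| Bansal et al. [5] | $1.75$ | – |
| Englert and Westermann [6] | $\sqrt3$ | – |
| **This paper** | $c^*=1.4196\ldots$ | matches [10] |

For two packet values, the mark-and-flush algorithm of Lotker and Patt-Shamir [12] is nearly optimal, and the account strategy of [6] is optimal. We borrow from them the idea of paying for preemptions with the surplus of valuable packets. The decomposition by value thresholds in Lemma 1 is standard (see, e.g., [4]).

**Online Algorithms with Predictions.** Consistency and robustness were formalized in [13, 14]. Liang, Stein and Wei [11] studied them for packets with deadlines. Corollary 9 uses the prediction model and the buffer-clearing step of Hsieh and Liang [8], with a different switching rule. Our proofs do not depend on their results.

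## 2 Preliminaries

### 2.1 Problem Definition

Time proceeds in steps, each with two phases.

1. **Arrival phase.** Finitely many packets arrive one at a time. Packet $p$ has value $v(p)>0$ and is either rejected or appended to the buffer. After each arrival, at most $B$ packets may be stored.
2. **Transmission phase.** If the buffer is nonempty, its oldest packet is sent.

Stored packets may be discarded at any moment, including just before a transmission. The input is finite, and the buffer drains after the last arrival. The goal is to maximize the total value sent.

We may let an algorithm idle. To remove idling, simulate the algorithm and store those packets of its buffer that have not actually been sent yet. Every packet sent in the simulation is then actually sent no later.

### 2.2 Notation

We write $v(\mathrm{ALG}(\sigma))$ and $v(\mathrm{OPT}(\sigma))$ for the values sent on input $\sigma$ by an algorithm and by an optimal offline schedule. We write $p\prec p'$ if $p$ arrives before $p'$, and $x^+=\max\{x,0\}$. Set
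$$\rho=1/c^*=0.704402\ldots,\qquad \gamma=1-\rho=0.295597\ldots,\qquad \theta=1-\gamma/\rho=0.580356\ldots$$
These constants satisfy
$$\rho^3=4\gamma^2,\qquad \gamma+\rho\theta=\rho. \tag{1}$$

### 2.3 Performance Metrics

An algorithm is *$c$-competitive* if there is a constant $k$ such that $v(\mathrm{OPT}(\sigma))\le c\cdot v(\mathrm{ALG}(\sigma))+k$ for all $\sigma$. It is *strictly* $c$-competitive if $k=0$.

A learning-augmented algorithm also receives a predicted input $\hat\sigma$ in advance. It is *$1$-consistent* if it is optimal whenever $\hat\sigma=\sigma$. It is *asymptotically $c$-robust* if, over all inputs and predictions, the limit superior of $v(\mathrm{OPT})/v(\mathrm{ALG})$ as $v(\mathrm{OPT})\to\infty$ is at most $c$.

### 2.4 The Reference Queue and Fractional Plans

Fix an integer $1\le b\le B$. The *reference queue* $Q$ is a multiset of $b$ numbers, initially all zero. If an arriving packet has $v(p)>\min Q$, then $v(p)$ replaces a smallest entry and $Q$ *gains* the difference. Otherwise the packet is ignored. In each transmission phase, a largest entry is replaced by zero. Let $G$ be the total gain.

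**Lemma 1.** $v(\mathrm{OPT}(\sigma))\le (B/b)\,G$.

*Proof.* Fix $\tau\ge0$ and consider only packets of value greater than $\tau$. The number of entries of $Q$ above $\tau$ evolves as a queue of capacity $b$ that accepts such a packet whenever it has room. If it accepts $N_\tau$ packets in total, then $G=\int_0^\infty N_\tau\,d\tau$.

Consider a busy period of this queue that starts in step $s$ and has its last rejection in step $t$. In steps $s,\dots,t$ the queue accepts $b+t-s$ packets. OPT sends at most $B+t-s\le(B/b)(b+t-s)$ of the packets arriving in these steps. All packets outside such intervals are accepted by the queue. Thus OPT sends at most $(B/b)N_\tau$ packets of value above $\tau$. Integrate over $\tau$. ∎

**Definition 2 (Fractional Plan).** A plan maintains online, for each packet $p$, a *stock* $s_p$ and a *committed amount* $c_p$. On arrival, $s_p=1$ and $c_p=0$. Stock may then be discarded or committed, both irrevocably. The plan is *valid* if (P1)–(P3) hold after every arrival and transmission phase, and (P4) holds at the end.

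- **(P1)** The total stock is at most $\rho b$. It is zero when all entries of $Q$ are zero.
- **(P2)** Stock is committed only in transmission phases, at most one unit per phase.
- **(P3)** For every packet $j$, if $\sum_{p\succ j}c_p>\gamma b$, then $\sum_{p\preceq j}s_p<5$.
- **(P4)** $\sum_p c_p\,v(p)\ge\rho G$.

Commitments need not follow arrival order. Property (P3) ensures that about $\gamma b$ buffer positions suffice to restore that order, while the other $\rho b$ positions hold the stock.

## 3 Algorithms

We first describe the exchange that determines $c^*$. We then build a valid plan around it and round the plan to a FIFO algorithm.

### 3.1 The Basic Exchange

This subsection is only motivation. Associate a cell with each entry of $Q$, and suppose that each cell holds an amount $\rho$ of a packet of value $q$. Now a packet of value $d=q/h>q$ passes through $Q$.

We need only an amount $\rho$ of the new packet. Its remaining amount $\gamma$, the *spare*, can pay for discarding old stock. This lets us clear $1+\gamma/h$ cells in one step. Each cleared cell can commit an amount $\gamma$ of the new packet and keep another $\rho h$, which has the same value as its former content. The whole packet fits because, by (1),
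$$(1+\gamma/h)(\gamma+\rho h)\ge\gamma+\gamma\rho+2\gamma\sqrt\rho=1 .$$

The difficulty is that many valuable packets may wait in $Q$, and (P1) leaves no room for their spares. We therefore store each spare in the cheap cells that it is expected to clear. If another packet clears those cells first, we compensate the owner of the spare.

### 3.2 The Fractional Plan

**Cells.** The plan maintains a total mass $b$ of divisible *cells*, grouped into finitely many *pieces* of identical cells. Pieces are cut as needed. All amounts below are per unit mass, and all operations can be scaled.

Each cell has a *level* $q$. Each entry of $Q$ corresponds to a unit mass of cells of that level. A cell is either empty, or it has a packet $p$ of value $d$ and a *booked amount* $r$ satisfying
$$0<q\le d,\qquad rd\le\rho q. \tag{2}$$
We write $q_A,p_A,d_A,r_A$ for the attributes of a cell $A$. Define
$$T(r)=\tfrac98\big((r-\tfrac14)^+\big)^2 .$$
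There are three types of nonempty cells.

| Type | Conditions | Stock of $p$ held |
|---|---|---|
| full | $q=d$ and $r=\rho$ | $r$ |
| reduced | $q\ge\theta d$ and $r=\rho\theta$ | $r$ |
| safe | $r\le0.573$ | $r+T(r)$ |

Each type holds at most $\rho$. Full and reduced cells are called *claimants*. The nonempty cells form a *line*, sorted by the arrival order of their packets, with ties kept in a fixed order. Let $\Psi$ be the value committed so far plus the total booked value $rd$ of all cells.

**Covers.** A nonempty cell $A$ *threatens* a claimant $Z$ if
$$p_A\prec p_Z,\qquad q_A<\theta d_Z,\qquad d_A<q_Z .$$

Let $f=\gamma/(\rho(1+\gamma))$. To *cover* a piece $A$ by a packet $g$, discard the stock in a fraction $f$ of its cells. These *vacated* cells then hold an amount $\rho$ of $g$ instead. All cells of $A$ count as covered and keep their attributes, including their booked amounts. The vacated fraction is spread uniformly over the piece. A cover always satisfies
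$$p_A\prec g,\qquad q_A<\theta v(g),\qquad d_A<v(g). \tag{3}$$

A covered mass $1+\gamma$ stores exactly an amount $\gamma$ of $g$. This cover is either unowned, or *owned* by a unit mass of claimants with packet $g$. During an event, a claimant may instead be *loose*: it owns no cover and carries its spare $\gamma$ itself. We maintain two invariants.

- **(I1)** A covered claimant owns no cover.
- **(I2)** If $A$ threatens a claimant $Z$ that is not loose, then $A$ is covered by a packet of value at least $d_Z$, or $Z$ owns a cover that precedes $A$ in the line.

The following procedure ends every event.

**Settle.** While there is a loose piece, choose one, $Z$, with the largest $d_Z$. Find the first piece $A$ in the line that threatens $Z$ and is not covered by a packet of value at least $d_Z$.

- If there is none, discard the spare of $Z$.
- Otherwise, cover cells of $A$ by $p_Z$, using mass $1+\gamma$ per unit mass of $Z$, until $A$ or $Z$ is used up. The matched cells of $Z$ own these covers. Previous owners take back their spare and become loose, and previously unowned spare is discarded.

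In both cases, the treated cells of $Z$ cease to be loose.

**Clearing and refilling cells.** Let $A$ be the first piece of the line, and let $q$ be its level. Let $0\le z\le\rho/\gamma$, with $z\ge\gamma$ if $A$ is covered. A *$z$-batch* empties a mass $1+z$ of $A$ without changing its level:

- A mass $1-\gamma z/\rho$ of non-vacated cells commits its booked amount.
- The remaining mass $z/\rho$ gives up its booked amount. If $A$ is covered, this mass can include all vacated cells, because $z\ge\gamma$ implies $z/\rho\ge f(1+z)$.

Unless we use the spare explicitly, owners take it back and become loose. Everything else in these cells is discarded. A $z$-batch decreases $\Psi$ by at most $zq$.

To *refill* such an emptied cell with *load* $a$ of a packet $p$, commit $\min\{a,\gamma\}$ of $p$, and make the cell safe with packet $p$ and booked amount $r'=(a-\gamma)^+$. This takes an amount $a+T(r')$ of $p$. A $z$-batch and its refills together commit at most
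$$\rho(1-\gamma z/\rho)+\gamma(1+z)=1. \tag{4}$$

The next two lemmas are proved in Section 4.1. The first provides the compensation mentioned in Section 3.1.

**Lemma 3 (Free Batch).** There is an operation that empties a mass at most $1+\gamma$ of $A$, does not decrease $\Psi$, and leaves a mass $0.85$ of these cells available for refilling. Including those refills, it commits at most $\min\{1,\ \gamma(1+\gamma)+r_A\}$. If $A$ is covered by $g$, the operation refills some of the other emptied cells with $g$, and the owners of the removed covers become safe.

Let $\beta=1+0.15/\gamma$ and define
$$n(z)=\begin{cases}0.85+\beta z,&0\le z\le\gamma,\\ 1+z,&\gamma\le z\le\rho/\gamma.\end{cases}$$
For every such $z$, we can obtain a mass $n(z)$ of cells to refill while losing at most $zq$ from $\Psi$ and committing at most $1$. For $z\ge\gamma$, use a $z$-batch. For $z<\gamma$, use a $\gamma$-batch scaled by $z/\gamma$ and a free batch scaled by $1-z/\gamma$.

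**Lemma 4 (Packing).** Let $0<h\le1$. Suppose that $(r,t)=(\rho,\gamma)$, or that $0\le r\le0.573$ and $t=T(r)$. Then there is $z\in[0,\rho/\gamma]$ such that, with $a=(r+zh)/n(z)$ and $r'=(a-\gamma)^+$,
$$r'\le\min\{\rho h,\,0.573\},\qquad zh+n(z)\,T(r')\le t. \tag{5}$$
If $(r,t)=(\rho,\gamma)$ and $h<\theta$, then $z\ge\gamma$.

**Rehouse$(r,t,e)$.** This procedure receives an unbooked amount $t$ of a packet of value $e$, and a booked amount at most $r$ of packets with values in $[q,e]$. Take $z$ and $a$ from Lemma 4 with $h=q/e$, and obtain $n=n(z)$ cells. Hand out the material at rate $(r+t)/n$ until it runs out, giving each cell material from only one packet. Refill these cells with load $a$ and discard the excess.

By (5), the material suffices and the new cells satisfy (2). The amount left neither booked nor committed falls from $t$ to at most $t-zh$, and its value per unit is at most $e$. This adds at least $zhe=zq$ to $\Psi$. Hence Rehouse does not decrease $\Psi$, and it commits at most $1$.

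To *drain* a cell means to make it empty and set its level to zero. When an owner is drained or overwritten, its cover becomes unowned unless stated otherwise.

---

**Algorithm 1: The fractional plan**

*Arrival of $p$.* If $Q$ ignores $p$, discard it. Otherwise take a unit mass of cells of minimum level. Owners of covers on these cells take back their spare and become loose. Discard all other content of these cells. Make them full, loose cells with packet $p$ and level $v(p)$. Run Settle.

*Transmission phase.* Let $M=\max Q$. If $M=0$, do nothing. Otherwise perform three stages.

**Stage 1.** Dissolve each cover on cells $A$ of level $M$. The vacated cells become safe cells with the covering packet $g$ and booked amount $r_Ad_A/v(g)$, discarding their excess stock. The other cells become uncovered.

**Stage 2.** Perform *rounds* until a unit mass has been drained. Refilled cells are kept out of the line during this stage.

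First drain any empty cells of level $M$. Afterwards, let $A$ be the first piece of the line and $q$ its level. When a covered piece becomes first, split it by owner piece and treat the parts with owners of level $M$ first.

If $q=M$, commit the booked amount of $A$ and drain $A$. Otherwise let $Z$ be the owner of $A$ if that owner has level $M$, and any piece of level $M$ if not. Put $d=d_Z$ and apply the first rule that fits.

- **(R1)** *$Z$ is safe or loose.* Pass its stock to Rehouse$(r_Z,T(r_Z),d)$ if it is safe. Pass its stock and spare to Rehouse$(\rho,\gamma,d)$ if it is loose. Drain $Z$.

- **(R2)** *$A$ is covered by a packet $g$ of value $e\ge d$.* Call Rehouse$(\rho,\gamma,e)$. Since $q<\theta e$, it uses a $z$-batch with $z\ge\gamma$. As unbooked material, use an amount $\gamma$ of $g$ from this batch. Let $O$ be the unit mass that owns this amount, if any.
  - If there is no owner, or $O=Z$, the booked material is the stock of $Z$. Drain $Z$.
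  - Otherwise $q_O<M\le e$, so $O$ is reduced. The booked material is the stock of $O$, together with an amount $\gamma$ from $Z$ if $Z$ is full. Make $Z$ a reduced cell of level $q_O$, keeping its place and any cover it owns. Drain $O$.

- **(R3)** *$Z$ is full and $q\ge\theta d$.* Run a $0$-batch and commit an amount $\gamma$ of $p_Z$. Put the remaining $\rho\theta$ into the emptied cells. They become reduced cells, count as refilled, and inherit any cover owned by $Z$. Drain $Z$.

- **(R4)** *Otherwise.* Let $a=\gamma+\min\{\rho q/d,\,1/4\}$. Obtain a mass $r_Z/a$ of cells, using $0$-batches if $Z$ is full and free batches if $Z$ is reduced. Refill them with load $a$ from the stock of $Z$. Drain $Z$.

The rules are stated per unit of drained mass. Each round is scaled until the current part of $A$, the piece being treated at level $M$, or the remaining mass to be drained is used up.

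**Stage 3.** Insert the refilled cells into the line. Run Settle.

---

### 3.3 The Online Algorithm

Assume $B\ge100$, and set
$$L=\lceil\sqrt B\rceil,\qquad b=B-4L-2,\qquad H=\lceil\gamma b\rceil+2L .$$
Let $x_p=s_p+c_p$, which never increases.

The buffer consists of an *output queue* followed by the stored packets that have not yet been *released*. All unreleased arrivals are partitioned into consecutive *blocks*. The weight of a block is the sum of its $x_p$. To *trim* a block of weight $x$ means to keep only its $\lceil x\rceil$ most valuable stored packets.

---

**Algorithm 2: The FIFO algorithm**

Simulate Algorithm 1 with parameter $b$. Each arriving packet starts a new block. After each event of the plan, merge adjacent blocks while their combined weight is at most $L$, and trim all blocks.

In a transmission phase, continue as follows.

1. If all entries of $Q$ are zero, merge all blocks, trim, and move the stored packets to the output queue. All blocks are now released.
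2. Otherwise, if the unreleased committed amount exceeds $H$, take the shortest prefix of blocks whose committed amount $y$ is at least $L$. Merge and trim it. Move its $\lfloor y\rfloor$ most valuable packets to the output queue and discard the rest. This prefix is now released.
3. Send the oldest packet of the output queue, if there is one.

---

## 4 Analysis

### 4.1 Analysis of the Packing Operations

*Proof of Lemma 3.* If $A$ is uncovered, use a $0$-batch. Otherwise let $g$ be its cover and put $h=q/v(g)<\theta$. Run a $\gamma$-batch and keep the amount $\gamma$ of $g$ stored in it. This loses at most $\gamma q$ from $\Psi$. We recover the loss by booking or committing an additional amount $\gamma h$ of $g$, using at most $N=\gamma+0.15$ of the $1+\gamma$ emptied cells.

Suppose the cover has an owner. By (I1) the owner is uncovered, so it holds its whole booked amount $r_0\in\{\rho,\rho\theta\}$. Refill a mass $N$ with load $\gamma+\rho h$ of $g$, and make the owner safe with booked amount
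$$r_1=r_0+\gamma h-N(\gamma+\rho h).$$
Since $0<N\rho-\gamma<0.02$, we have $0<r_1\le r_0-N\gamma<0.573$. There is enough of $g$ exactly when
$$T(r_1)+N\,T(\rho h)\le\gamma(1-h). \tag{6}$$

It suffices to check $r_0=\rho$. The left side of (6) is convex in $h$, so we check the two endpoints.

- At $h=0$, it is less than $0.118<\gamma$.
- At $h=\theta$, we have $r_1<0.5621$ and $\rho h<0.4089$. The left side is less than $0.1096+0.0127=0.1223$, while $\gamma(1-\theta)>0.124$.

If there is no owner, refill only a mass $\gamma h/(\gamma+\rho h)<N$ with the same load. Inequality (6) again shows that the material suffices.

In both cases a mass $0.85$ remains available. The bound $1$ on commitments is (4). The other bound holds because a mass at most $1$ commits $r_A$ and a mass at most $1+\gamma$ is refilled. ∎

*Proof of Lemma 4.* Write $n=n(z)$. When $t=T(r)$, put $w=(r-\frac14)^+\le0.323$, so that $t=\frac98w^2$.

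**Case 1: $\rho h\le\frac14$.** Take $z=\min\{t/h,\rho/\gamma\}$, which is at least $\gamma$ if $t=\gamma$. It suffices to prove
$$n(\gamma+\rho h)-zh\ge r, \tag{7}$$
because then $r'\le\rho h$ and $T(r')=0$. If $z=\rho/\gamma$, the left side of (7) equals $1$. So assume $zh=t$.

If $z\ge\gamma$, the left side is
$$\gamma+\rho h+\gamma t/h-\gamma t\ \ge\ \gamma+2\sqrt{\gamma\rho t}-\gamma t .$$
For $t=\gamma$, this bound equals $\gamma+\rho^2-\gamma^2=\rho$ by (1). For $t=T(r)$, it is at least $0.2955+0.9679w-0.3326w^2$. This is at least $\frac14+w\ge r$, since $0.0321w+0.3326w^2<0.0451$.

If $z<\gamma$, then $t=T(r)$. Since $\beta\rho>1$, the left side is
$$0.85\gamma+0.85\rho h+\beta\gamma t/h+(\beta\rho-1)t\ \ge\ \tfrac14+2\sqrt{0.85\rho\beta\gamma\,t}\ \ge\ \tfrac14+\sqrt t\ \ge\ r .$$

In the remaining cases $\rho h>\frac14$, so $h>0.354>\rho/2$.

**Case 2: $\rho h>\frac14$ and $t=T(r)$.** If $r\le0.85(\gamma+\rho h)$, take $z=0$. Then $r'\le\rho h$ and $r'=(r/0.85-\gamma)^+\le r$, which gives (5).

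Otherwise take
$$z=\frac{r-0.85(\gamma+\rho h)}{\beta\gamma+(\beta\rho-1)h},\qquad\text{so that}\qquad 0<z\le\frac{w-0.598h}{0.4455}<\frac14<\gamma .$$
Then $r'=\rho h$. Moreover $n<1.23$ and $h<0.323/0.598$, so $r'<0.381$ and $nT(r')<0.024$.

The function $h(w-0.598h)$ is decreasing for $h\ge0.354$. Hence $zh\le0.795w-0.168$, and
$$t-zh\ \ge\ \tfrac98w^2-0.795w+0.168\ >\ 0.027 .$$
This gives (5).

**Case 3: $\rho h>\frac14$ and $(r,t)=(\rho,\gamma)$.** If $h>0.76$, take $z=0$. Then $r'=\rho/0.85-\gamma<0.534<\rho h$ and $nT(r')<\gamma$.

For $h\le0.76$, put
$$z_0=\frac{\rho-h}{\gamma(1-h)}-1,\qquad z=\max\{z_0,\gamma\}\le\rho/\gamma .$$
For $z\ge\gamma$, the condition $a\le\gamma+\rho h$ is equivalent to $z\ge z_0$. Thus $r'\le\rho h$.

If $z=\gamma$, then $r'<0.422$, and $nT(r')<0.044<\gamma(1-h)$.

If $z=z_0>\gamma$, then $h<\theta$ and $r'=\rho h<0.573$. By (1),
$$\frac{t-zh}{n}=\frac1n-\gamma-\rho h=\frac{\rho\,(h-\rho/2)^2}{\rho-h}\ \ge\ 2(h-\rho/2)^2 .$$
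Since $\rho^2/2<\frac14$, we have $T(\rho h)\le\frac98\rho^2(h-\rho/2)^2$, and (5) follows. ∎

### 4.2 Analysis of the Fractional Plan

**Lemma 5.** Algorithm 1 is well defined, finishes each event in finitely many operations, and maintains the cell conditions, (I1) and (I2).

*Proof.* **Cell conditions.** Each round replaces some mass of level $M$ by the same mass of level zero, so the levels follow $Q$. Refilled cells have level below $M$, so every nonempty cell of level $M$ is in the line.

By (3), an owner has a higher level than the cells of its cover. Hence Stage 1 dissolves only unowned covers. The safe cells created there have booked amount below $\rho\theta$ and hold enough stock. After Stage 1, the cell $Z$ is uncovered, and by (I1) so is every owner. The rules therefore use only stock that is present.

In (R2), the booked material has amount at most $\rho$, because $\rho\theta+\gamma=\rho$. The new level of $Z$ lies in $[\theta e,M]\subseteq[\theta d,d]$, as required of a reduced cell.

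In (R3) and (R4), $A$ is first in the line and has no cover of value at least $d$. By (I2), it does not threaten $Z$. Thus
$$q\ge\theta d\qquad\text{or}\qquad d_A\ge M, \tag{8}$$
where the second alternative includes the case $p_A=p_Z$. If $Z$ is full, then $M=d$, and (3) and (8) show that $A$ is uncovered. So the $0$-batches are legal.

**Invariant (I1).** Suppose Settle covers a claimant $A$ on behalf of $Z$. Every cell that threatens $A$, and every cell of a cover owned by $A$, also threatens $Z$ and precedes $A$. By the choice of $A$, all such cells have covers of value at least $d_Z>d_A$. Hence $A$ owns no cover, and if $A$ is loose, its spare will be discarded. Outside Settle, ownership is acquired only in (R3), by new uncovered cells.

**Invariant (I2).** Settle establishes (I2) for each claimant it treats, and it only raises the values of covers. A claimant that loses its cover becomes loose, safe or empty. A cell created by an arrival is last in the line and threatens nobody. A cell of level $M$ also threatens nobody, since $\theta d_Z\le q_Z\le M$ for every claimant $Z$. Hence Stage 1 is harmless.

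The reduced cells produced by (R2) and (R3) have the packet and cover of $Z$ and a lower level. Every threat to them was a threat to $Z$.

It remains to show that rounds create no new threats. A cell whose packet has value at least $M$ threatens nobody. This applies to $Z$ in (R2), and to all refilled cells except those filled with the covering packet $g$ in Lemma 3.

Suppose one of the latter threatens a claimant $Y$ that is not loose. Then
$$g\prec p_Y,\qquad q<\theta d_Y,\qquad v(g)<q_Y .$$
By (3), $A$ threatened $Y$ as well. Since $A$ was first in the line, (I2) gives $v(g)\ge d_Y\ge q_Y$, a contradiction.

**Termination.** In Settle, each operation uses up a loose piece or a piece that it could cover. Displaced owners have strictly smaller packet values, and there are finitely many values.

Stage 2 creates no covers. A round at an uncovered piece ends the stage or removes a piece from the line, and it adds none. At a covered piece, each part with an owner of level $M$ takes one round. After these parts, each round ends the stage or uses up a remaining part or a piece of level $M$, and it creates neither. ∎

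**Lemma 6.** Algorithm 1 is a valid plan.

*Proof.* **(P1).** After an event no claimant is loose, so every cell holds at most $\rho$. By (2), all cells are empty when all levels are zero.

**(P2).** We show that each round commits at most one unit per unit of drained mass. This is clear when $q=M$, and it follows from (4) and Lemma 3 for (R1)–(R3). For (R4), put $h=q/d$.

Suppose $Z$ is full. Then $h<\theta$, so (8) gives $d_A\ge d$ and hence $r_A\le\rho h$. The round commits at most
$$\frac\rho a(\gamma+\rho h)\le\max\Big\{\rho,\ \frac{\rho^2}{\gamma+1/4}\Big\}<1 .$$

Suppose $Z$ is reduced. The round uses $\rho\theta/(0.85a)$ free batches. If $\rho h\ge\frac14$, this number is below $1$. Otherwise $h<\theta$, so (8) gives $d_A\ge M\ge\theta d$ and hence $r_A\le\rho h/\theta$. Each free batch then commits at most $\gamma(1+\gamma)+\rho h/\theta\le a/\theta$. The total is at most $\rho/0.85<1$.

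**(P3).** Fix a packet $j$. Let $m_j$ be the mass of nonempty cells $A$ with $p_A\preceq j$. After the arrival of $j$, this mass never grows from one operation to the next. Indeed, arrivals and Stage 1 give cells later packets, and a round refills cells only with packets no earlier than those they just held.

Per unit of drained mass, every rule empties a mass at most $1/\gamma$ at the front of the line. So Stage 2 removes a mass at most $1/\gamma+1<5$ from the line.

Suppose $m_j\ge5$ when Stage 2 begins. Then every piece $A$ used in that stage has $p_A\preceq j$. A packet later than $j$ can therefore be committed only by a refill. Such a refill commits at most $\gamma$ per unit mass and removes that mass from $m_j$.

Consequently, $\sum_{p\succ j}c_p\le\gamma b$ as long as every Stage 2 since the arrival of $j$ has begun with $m_j\ge5$. Once this fails, $m_j<5$ holds permanently. After each event, all stock of packets $p\preceq j$ lies in the cells counted by $m_j$. For stock stored in covers, this follows from (3). That stock is thus less than $5$.

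**(P4).** An arrival that replaces level $q$ by $v(p)$ removes booked value at most $\rho q$ and adds $\rho v(p)$. It therefore raises $\Psi$ by at least $\rho$ times the gain of $Q$.

Settle and Stage 1 preserve $\Psi$. Rehouse, free batches and $0$-batches do not decrease it. Rules (R3) and (R4) book or commit the entire booked amount of $Z$. Hence $\Psi\ge\rho G$ at the end. At that time all cells are empty, so $\Psi$ is the committed value. ∎

### 4.3 Analysis of the Competitive Ratio

**Theorem 7.** For $B\ge100$ and every input $\sigma$ with positive packet values, Algorithm 2 is a feasible deterministic FIFO algorithm, and
$$v(\mathrm{OPT}(\sigma))\le c^*\cdot\frac Bb\Big(1+\frac6L\Big)\,v(\mathrm{ALG}(\sigma))=\Big(c^*+O\big(1/\sqrt B\big)\Big)\,v(\mathrm{ALG}(\sigma)).$$

*Proof.* **Stored packets dominate the plan.** We claim that for every block and every $\tau\ge0$,
$$\#\{\text{stored }p:\ v(p)>\tau\}\ \ge\sum_{p:\,v(p)>\tau}x_p, \tag{9}$$
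where both sides range over the block. This holds for a new block. It is preserved by merging and by decreasing the $x_p$. Trimming caps the left side at $\lceil x\rceil$, which is at least the right side.

Thus a trimmed block stores exactly $\lceil x\rceil$ packets. Integrating (9) shows that their total value is at least $\sum_p x_pv(p)$.

**Feasibility.** Only prefixes are released, so packets leave in FIFO order. Let $\Phi$ be the length of the output queue plus the unreleased committed amount. We show by induction that $\Phi\le H$ at the end of each step.

By (P2), the plan raises $\Phi$ to at most $H+1$. A release under Rule 1 occurs when there is no stock, so it replaces $\Phi$ by $\lceil\Phi\rceil\le H+1$. A release under Rule 2 does not increase $\Phi$. If a packet is then sent, $\Phi\le H$. If none is sent, the output queue is empty and the unreleased committed amount is at most $H$, so again $\Phi\le H$.

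After an arrival, (P1) bounds the total weight of the blocks by $H+\rho b\le B\le L^2$. Any two adjacent blocks weigh more than $L$ together, so there are at most $2L+1$ blocks. The number of stored packets is therefore at most
$$H+\rho b+2L+1\le b+4L+2=B .$$

**Value.** A release under Rule 1 has value at least $\sum_p x_pv(p)$, summed over the released blocks.

Consider a release under Rule 2. Every block weighs at most $L$, so $y<2L$. The committed amount behind the prefix thus exceeds $H-2L\ge\gamma b$. By (P3), the prefix has stock less than $5$. After merging and trimming, it stores at most $\lfloor y\rfloor+6$ packets. We keep the best $\lfloor y\rfloor\ge L$ of them, whose value is at least
$$\frac L{L+6}\sum_p x_pv(p).$$

Every block is eventually released. The final value of $c_p$ is at most the value of $x_p$ at the time of release. By (P4),
$$v(\mathrm{ALG}(\sigma))\ge\frac L{L+6}\,\rho G .$$
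Lemma 1 completes the proof. ∎

### 4.4 Analysis of Optimality and Robustness

The following lower bound and its phase construction are due to Kesselman, Mansour and van Stee [10]. We include a proof to identify the constant and to cover bounded values.

**Proposition 8.** For every $c<c^*$ there are $B_0$ and $V$ with the following property. For every $B\ge B_0$ and every deterministic algorithm, there are inputs with values in $[1,V]$ and arbitrarily large optimum on which $v(\mathrm{OPT})>c\cdot v(\mathrm{ALG})$.

*Proof.* We may assume $c>1$. Put $\rho'=1/c>\rho$, $\gamma'=1-\rho'<\gamma$ and $\alpha=2/\rho$.

Phase $i=0,1,\dots,I$ starts with a step in which $B$ packets of value $\alpha^i$ arrive. In each following step, a single packet of value $\alpha^{i+1}$ arrives. The phase ends once the algorithm has sent one of these single packets or $B$ of them have arrived. Let $k_iB$ be their number.

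Let $A_i$ be the value sent by the algorithm before phase $i$, and let $O_i$ be the total value of the single packets of earlier phases. Define
$$D_i=\frac{\rho'O_i-A_i}{B\alpha^i},$$
so that $D_0=0$. Suppose the algorithm earns at least $\rho'v(\mathrm{OPT})$ wherever the input is stopped.

If we stop after the first step of phase $i$, the optimum is at least $O_i+B\alpha^i$, and the algorithm earns at most $A_i+B\alpha^i$. Hence $D_i\le\gamma'$.

If we stop at the end of phase $i$, the optimum is at least $O_i+B\alpha^i(1+\alpha k_i)$. By FIFO order, the algorithm earns at most $A_i+B\alpha^i(k_i+\alpha k_i)$. Hence $(1+\gamma'\alpha)k_i\ge\rho'+D_i$, which implies
$$k_i\ge\frac{\rho+D_i}{1+\gamma\alpha}.$$

Finally, $A_{i+1}\le A_i+k_iB\alpha^i+\alpha^{i+1}$. Since $\rho'\alpha-1\ge1$,
$$\alpha D_{i+1}\ \ge\ D_i+\frac{\rho+D_i}{1+\gamma\alpha}-\frac\alpha B .$$
By (1), $\gamma(\alpha-1)(1+\gamma\alpha)=1$. The last inequality can therefore be written as
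$$\gamma-D_{i+1}\le\lambda(\gamma-D_i)+\frac1B,\qquad\text{where }\lambda=\frac1\alpha\Big(1+\frac1{1+\gamma\alpha}\Big)<0.55 .$$
Thus $D_I\ge\gamma-\lambda^I-3/B$. This exceeds $\gamma'$ when $I$ and $B$ are large enough in terms of $c$, a contradiction.

So some stopping point gives a ratio above $c$, with values at most $V=\alpha^{I+1}$ and optimum at least $B$. The argument applies after any history that leaves the buffer empty. We can therefore repeat it arbitrarily often, with $B$ steps without arrivals between repetitions. ∎

Theorem 7 and Proposition 8 show that the optimal deterministic competitive ratio tends to $c^*$ as $B\to\infty$, whether or not an additive constant is allowed.

**Corollary 9.** For $B\ge100$ there is a deterministic $1$-consistent algorithm such that, for all $\sigma$ and $\hat\sigma$,
$$v(\mathrm{OPT}(\sigma))\le\Big(c^*+O\big(1/\sqrt B\big)\Big)\,v(\mathrm{ALG}(\sigma,\hat\sigma))+2Bv_{\max},$$
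where $v_{\max}$ is the largest value in $\sigma$. For any fixed bound on packet values, it is asymptotically $(c^*+O(1/\sqrt B))$-robust. For $c<c^*$ and sufficiently large $B$ and $V$, no deterministic algorithm is asymptotically $c$-robust on values in $[1,V]$.

*Proof.* Follow an optimal schedule for $\hat\sigma$ until the first moment at which the input deviates from the prediction. Then clear the buffer and run Algorithm 2 on the remaining arrivals. This algorithm is $1$-consistent.

Let $A_0$ and $O_0$ be the values sent before the deviation by the algorithm and by $\mathrm{OPT}(\sigma)$. Take the packets counted by $O_0$, followed by the packets of $\mathrm{OPT}(\hat\sigma)$ that arrive from the deviation onward. They form a feasible schedule for $\hat\sigma$. By optimality of $\mathrm{OPT}(\hat\sigma)$, we get $O_0\le A_0+Bv_{\max}$.

At the deviation, $\mathrm{OPT}(\sigma)$ stores value at most $Bv_{\max}$. Theorem 7 bounds what it earns from the remaining arrivals. Adding the three contributions proves the inequality.

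For the lower bound, fix any prediction and apply Proposition 8 with a constant between $c$ and $c^*$. ∎

## 5 Conclusion and Open Problems

For large buffers, the deterministic competitive ratio of preemptive FIFO buffer management is the real root of $4c(c-1)^2=1$. The lower bound of Kesselman, Mansour and van Stee is therefore tight in this limit. For bounded values, the same constant governs asymptotic robustness, and perfect consistency costs only an additive term.

Several questions remain. Our bound improves on $\sqrt3$ only for sufficiently large $B$. We do not determine the ratio for a fixed buffer size, or whether the $O(1/\sqrt B)$ term can be reduced. We have not bounded the number of pieces in the plan, so an efficient implementation is open. The optimal randomized ratio is also unknown. Finally, Corollary 9 makes no smoothness claim, and it would be interesting to combine robustness $c^*$ with an optimal dependence on the output-based prediction error of [8].
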